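\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simpler Fast Matrix Multiplication via a Single Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Wu and Zhou proved in 2022 that the exponent of matrix multiplication
satisfies $\omega<2.371866$. The shortest proofs of this bound known to us apply
the separation technique of [OpenAI 2026] to a tensor of Strassen, and they go
through border rank, degenerations and symmetrization. This paper gives an
elementary proof that $\omega\le\log_2 5<2.322$ over every field, using none of
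these tools. We write the entries of many pairs of square matrices as the
coefficients of two polynomials, multiply their values on a grid, and interpolate
once. The entries of all the matrix products appear, exactly, as coefficients of
the result. Block recursion then gives the bound. The contribution is the proof:
the stronger bound $\omega\le 9/4$ is already known.
\end{abstract}

\section{Introduction}

The exponent $\omega$ of matrix multiplication over a field $\F$ is the infimum
of all $\tau$ such that two $s\times s$ matrices over $\F$ can be multiplied with
$O(s^\tau)$ arithmetic operations. It governs the cost of much of linear algebra
and of many graph algorithms, and it is not known whether it equals the trivial
lower bound $2$.

Strassen~\cite{Str69} showed that $\omega\le\log_2 7$. Later progress relied on
border rank~\cite{Bin80}, Sch\"onhage's $\tau$ theorem~\cite{Sch81} and the laser
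method~\cite{Str87}, with which Coppersmith and Winograd~\cite{CW90} reached
$\omega<2.376$. Duan, Wu and Zhou~\cite{DWZ23} obtained $\omega<2.371866$ from
the eighth power of the Coppersmith-Winograd tensor. Their proof combines
asymmetric hashing, a procedure for repairing holes in tensors, and parameters
found by computer. Refinements of it led to
$\omega<2.371177$~\cite{VXXZ24,ADV25,DEK26}.

In 2026, OpenAI~\cite{Ope26a,Ope26b} introduced a way of separating tensors that
share one set of variables, and proved $\omega\le 9/4$ over $\mathbb{C}$. There
are now several expositions and alternative
proofs~\cite{AvdBZ26,Pas26,Li26,DLSW26}, and the bound holds over every
field~\cite{AvdBZ26,Li26}. Li~\cite[Example~2.2]{Li26} and Amanov, van den Berg
and Zuiddam~\cite[Section~4]{AvdBZ26} point out that applying the separation to
Strassen's tensor already gives $\omega\le 3\log 4/\log 6<2.3212$. This is the
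simplest route to the bound of~\cite{DWZ23} that we know of, and it is our
starting point.

In this paper, we replace that chain of tensor reductions by one exact polynomial
identity for square matrices. It shows that, over every field,
\[
  \omega\;\le\;\log_2 5\;<\;7/3\;<\;2.371866 .
\]
The identity is checked by comparing exponents. The only other ingredients are
the invertibility of Vandermonde matrices and block recursion. We use no tensors,
no approximate algorithms and no computer calculation, and we quote no theorem
about matrix multiplication. Our bound is weaker than $9/4$, and slightly weaker
than $2.3212$.

The ideas that go into the identity have earlier sources. The mechanism that
separates the outputs, a polynomial product with quadratic weights, is due to
OpenAI~\cite[Proposition~3.1]{Ope26a}; see also~\cite[Lemma~2.3]{Li26}. Li
reports that~\cite[Lemma~3.3]{Ope26b} performs the separation by zeroing out
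variables~\cite[Remark~2.4]{Li26}, so we do not claim that separating without
approximation is new. Using vectors of digits to keep a quadratic form small is
Behrend's idea~\cite{Beh46}, and our use of it is close to Beker's construction
of skew corner-free sets~\cite{Bek24}. Indexing rows and columns by complementary
halves of a set of coordinates comes from the group-theoretic approach of Cohn,
Kleinberg, Szegedy and Umans~\cite[Section~4]{CKSU05}, where it gives
$\omega<2.48$. What we add is a combination of these ideas that is exact and
square from the start, so that the surrounding theory is no longer needed.

\subsection{Organization of this Paper}

Section~\ref{sec:overview} recalls the known short proof and explains what we
change. It is only motivation. The proof itself consists of two standard lemmas,
proved in Section~\ref{sec:prelim}, and the construction in
Section~\ref{sec:main}.

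\section{Technical Overview}\label{sec:overview}

\subsection{The Untwisting Proof}

We follow Li's account~\cite{Li26}. Strassen's tensor describes the bilinear map
that sends scalars $\alpha_0,\beta_0$ and vectors $\alpha,\beta\in\F^q$ to
$\alpha_0\beta+\beta_0\alpha$. Its border rank is $q+1$. Its $N$-th power
contains a sum of $m=\binom{N}{N/2}$ outer products of vectors of length
$q^{N/2}$. This sum is not a matrix product, because each summand arranges the
shared outputs into rows and columns in a different way.

To repair this, one tensors with a truncated polynomial multiplication of border
rank $2m$, and degenerates the result to $m$ independent products of shape
$q^{N/2}\times m\times q^{N/2}$. One then cancels the factor $m$, converts the
approximate algorithm into an exact one, and symmetrizes to make the matrices
square. The outcome is $\omega\le 3\log(q+1)/\log(2q)$.

\subsection{An Exact Identity for Square Matrices}

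\paragraph{Square matrices.}
We take $q=4$. Then $q^{N/2}=2^N$, which is $m$ up to a factor polynomial in $N$.
So we aim directly at $m$ independent products of $n\times n$ matrices, where
$n=2^N$, at a cost of about $5^N$ multiplications each.

\paragraph{Separating the inputs.}
Each product gets its own half of the variables $x_1,\dots,x_N$. Its rows are
named by monomials in that half, and its columns by monomials in the other half,
with exponents from $1$ to $4$. A row times a column of the same product contains
every variable and has degree at most $4$ in each, so five points per variable
recover it. A row times a column of a different product may have degree $8$, and
interpolation garbles it. But such a term also misses some variable, and
interpolation cannot put that variable back. So it never reaches a coefficient
that we read.

\paragraph{Separating the outputs.}
Each product also gets a label $h\in\Z^k$, and we store its answer at the
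exponent $(h,|h|^2)$ of some further variables $(y,t)$. These exponents lie on a
paraboloid. We arrange that a term whose two inner indices differ by $w$ lands on
the tangent plane at $h$, at a point $|w|^2$ below the paraboloid. Hence only the
terms with $w=0$ are read. For $k=1$, the degree in $t$ would be about $n^2$,
which is too large to interpolate; in the untwisting proof, the corresponding
variable is the degeneration parameter. For larger $k$ the degree is only
$O(kn^{2/k})$, and $t$ can be an ordinary variable.

Table~\ref{table:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{0.22\textwidth}|p{0.35\textwidth}|p{0.32\textwidth}|}
\hline
\textbf{Task} & \textbf{Untwisting proof} & \textbf{This paper}\\ \hline
Separate the inputs & Border rank of Strassen's tensor
  & A cross term misses a variable\\ \hline
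Separate the outputs & A degeneration, and the border rank of truncated
  polynomial multiplication & $|w|^2=0$ implies $w=0$\\ \hline
Remove approximation & Bini's interpolation argument & Not needed\\ \hline
Make matrices square & Symmetrization & Not needed\\ \hline
Deduce the exponent & Cancellation, then block recursion
  & Block recursion on batches\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{table:compare}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$ unless a base is shown, and $[N]=\{1,\dots,N\}$. For
$h,u\in\Z^k$, we write $\ip{h}{u}$ for the usual inner product,
$|h|^2=\ip{h}{h}$, and $y^h=y_1^{h_1}\cdots y_k^{h_k}$. Polynomials may have
negative exponents.

\subsection{Bilinear Algorithms and Recursion}

Suppose we want $m$ independent products $A_hB_h$ of $n\times n$ matrices. A
\emph{bilinear algorithm with $r$ multiplications} forms $r$ products, each of a
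linear form in the entries of the $A_h$ with a linear form in the entries of the
$B_h$. It then obtains every output entry as a fixed linear combination of these
products. The next lemma is the easy, equal-size case of Sch\"onhage's
theorem~\cite{Sch81}.

\begin{lemma}\label{lem:recursion}
Let $n\ge2$. Suppose a bilinear algorithm over $\F$ computes $m$ independent
products of $n\times n$ matrices with $r$ multiplications. If $c$ is an integer
with $c\ge r/m$ and $c>n^2$, then $\omega\le\log_n c$ over $\F$.
\end{lemma}

\begin{proof}
Let $T(j)$ be the number of operations needed for a batch of $m$ independent
products of $n^j\times n^j$ matrices. Cut each matrix into an $n\times n$ array
of blocks. A bilinear algorithm never commutes its inputs, so we may run it on
the blocks. It asks for $r\le cm$ products of blocks, which fit into $c$ batches.
Thus $T(j)\le c\,T(j-1)+O(n^{2j})$, and $T(j)=O(c^j)$ because $c>n^2$. Padding
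with zeros, one product of $s\times s$ matrices costs $O(s^{\log_n c})$.
\end{proof}

\subsection{Interpolation on a Grid}

Fix finitely many variables. For each variable $z$, fix a finite interval $E_z$
of integers containing $0$, and a set $\Omega_z$ of $|E_z|$ nonzero elements of
$\F$. The \emph{grid} is $\Gamma=\prod_z\Omega_z$. A polynomial is \emph{reduced}
if, for every $z$, the exponent of $z$ in each of its monomials lies in $E_z$.

\begin{lemma}\label{lem:interpolation}
Every polynomial $P$ agrees on $\Gamma$ with a unique reduced polynomial
$\overline{P}$. The coefficients of $\overline{P}$ are fixed linear combinations
of the values of $P$ on $\Gamma$. A variable that does not occur in $P$ does not
occur in $\overline{P}$.
\end{lemma}

\begin{proof}
The map from the coefficients of a reduced polynomial to its values on $\Gamma$
is the Kronecker product of the matrices $(\xi^e)_{\xi\in\Omega_z,\,e\in E_z}$.
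Each of these is a Vandermonde matrix with rows scaled by nonzero factors, so the
map is invertible. If $z$ does not occur in $P$, interpolate $P$ in the other
variables only. The result is reduced, as $0\in E_z$, and it agrees with $P$ on
$\Gamma$. So it is $\overline{P}$.
\end{proof}

\section{Many Matrix Products from One Interpolation}\label{sec:main}

Fix an even integer $k\ge2$, and let
\[
  L=2^k,\qquad N=k^2,\qquad n=2^N=L^k,\qquad m=\binom{N}{N/2}.
\]
We compute $m$ independent products of $n\times n$ matrices. For now, assume that
$\F$ has more than $5kL^2$ elements. The variables are $x_1,\dots,x_N$,
$y_1,\dots,y_k$ and $t$.

\subsection{Algorithm Description}

\paragraph{Step 1: Index the matrices.}
Let $D=\{0,\dots,L-1\}^k$, so that $|D|=n\ge m$. Choose a set $H\subseteq D$ of
$m$ labels, and a bijection $h\mapsto S_h$ from $H$ to the subsets of $[N]$ of
size $N/2$. Define two sets of monomials,
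\[
  R_h=\Big\{\prod_{i\in S_h}x_i^{e_i} \;:\; 1\le e_i\le4\Big\},\qquad
  C_h=\Big\{\prod_{i\in[N]\setminus S_h}x_i^{e_i} \;:\; 1\le e_i\le4\Big\}.
\]
Each has $4^{N/2}=n$ elements. The inputs are pairs of $n\times n$ matrices
$A_h,B_h$ for $h\in H$. We index the entries of $A_h$ by $R_h\times D$, and those
of $B_h$ by $D\times C_h$.

\paragraph{Step 2: Write down two polynomials.}
Let $f=\sum_{h\in H}f_h$ and $g=\sum_{h\in H}g_h$, where
\[
  f_h=\sum_{\rho\in R_h,\;u\in D}A_h[\rho,u]\;\rho\;y^{h+u}\,t^{|h|^2+2\ip{h}{u}},
  \qquad
  g_h=\sum_{v\in D,\;\sigma\in C_h}B_h[v,\sigma]\;\sigma\;y^{-v}\,t^{-2\ip{h}{v}}.
\]

\paragraph{Step 3: Multiply on a grid and interpolate.}
Fix a grid $\Gamma$ for the integer intervals
\[
  E_{x_i}=[0,5),\qquad E_{y_j}=[-L,2L),\qquad E_t=[-kL^2,4kL^2).
\]
Compute $f(p)\,g(p)$ for every $p\in\Gamma$, and from these values the reduced
polynomial $\overline{fg}$.

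\paragraph{Step 4: Read off the products.}
For $h\in H$, $\rho\in R_h$ and $\sigma\in C_h$, output the coefficient of
$\rho\sigma\,y^h\,t^{|h|^2}$ in $\overline{fg}$.

\subsection{Analysis}

\begin{lemma}\label{lem:identity}
For all $h\in H$, $\rho\in R_h$ and $\sigma\in C_h$, the coefficient of
$\mu=\rho\sigma\,y^h\,t^{|h|^2}$ in $\overline{fg}$ is $(A_hB_h)[\rho,\sigma]$.
\end{lemma}

\begin{proof}
Interpolation is linear, so $\overline{fg}=\sum_{a,b\in H}\overline{f_ag_b}$.

Suppose $a\ne b$. The sets $S_a$ and $S_b$ are different and have the same size,
so there is some $i\in S_b\setminus S_a$. The variable $x_i$ occurs in neither
$f_a$ nor $g_b$. By Lemma~\ref{lem:interpolation}, it does not occur in
$\overline{f_ag_b}$. But it occurs in $\mu$, so this summand contributes nothing.

Suppose $a=b$. Writing $w=u-v$ and using $|a|^2+2\ip{a}{w}=|a+w|^2-|w|^2$, we get
\[
  f_ag_a=\sum_{\rho'\in R_a,\;\sigma'\in C_a}\;\sum_{u,v\in D}
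  A_a[\rho',u]\,B_a[v,\sigma']\;\rho'\sigma'\;y^{a+w}\;t^{|a+w|^2-|w|^2}.
\]
Here each $x_i$ has exponent between $1$ and $4$. The coordinates of $w$ lie in
$(-L,L)$ and those of $a+w$ lie in $(-L,2L)$, so the exponent of $t$ lies in
$(-kL^2,4kL^2)$. Hence $f_ag_a$ is reduced, and $\overline{f_ag_a}=f_ag_a$.

Consider a term of this sum whose monomial is $\mu$. The exponents of $y$ give
$a+w=h$, and then the exponent of $t$ gives $|w|^2=0$. So $u=v$ and $a=h$.
Comparing the variables $x_i$ inside and outside $S_h$ gives $\rho'=\rho$ and
$\sigma'=\sigma$. Conversely, every such term has monomial $\mu$. The coefficient
is therefore $\sum_{u\in D}A_h[\rho,u]\,B_h[u,\sigma]$.
\end{proof}

\begin{theorem}\label{thm:main}
Over every field, $\omega\le\log 5$. In particular, $\omega<2.371866$.
\end{theorem}

\begin{proof}
For $p\in\Gamma$, the value $f(p)$ is a linear form in the entries of the $A_h$,
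and $g(p)$ is a linear form in the entries of the $B_h$. By
Lemmas~\ref{lem:interpolation} and~\ref{lem:identity}, Steps 1--4 are a bilinear
algorithm for the $m$ products. Its number of multiplications is
\[
  r=|\Gamma|=5^N\cdot(3L)^k\cdot 5kL^2=n\cdot 5^N\cdot 12^k\cdot 5k .
\]
Since $m$ is the largest of $N+1$ binomial coefficients with sum $n$, we have
$m\ge n/(N+1)$. So Lemma~\ref{lem:recursion} applies with
$c=5^N\cdot12^k\cdot5k(N+1)>4^N=n^2$, and it gives
\begin{equation}\label{eq:bound}
  \omega\;\le\;\frac{\log c}{N}
  \;=\;\log5+\frac{\log12}{k}+\frac{\log\big(5k(k^2+1)\big)}{k^2}.
\end{equation}
If $\F$ has at most $5kL^2$ elements, run the algorithm over a large enough
finite extension of $\F$. For fixed $k$, each operation there costs $O(1)$
operations in $\F$. So \eqref{eq:bound} holds for every field and every even
$k\ge 2$. Letting $k\to\infty$ gives $\omega\le\log5$. Finally, $\log5<7/3$
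because $5^3<2^7$.
\end{proof}

\subsection{Numerical Results}

The limit in Theorem~\ref{thm:main} is $\log5=2.3219\ldots$, but one fixed
algorithm is enough for the bound of~\cite{DWZ23}. Take $k=100$. From
$5^3<2^7$, $12^5<2^{18}$ and $5k(k^2+1)<2^{23}$, inequality~\eqref{eq:bound}
gives
\[
  \omega<\tfrac73+0.036+0.0023<2.3717 .
\]
The base case then has $n=2^{10000}$, so the algorithm is not practical.

\paragraph{Discussion.}
Over $\mathbb{C}$, we may take $\Omega_z$ to be the $|E_z|$-th roots of unity.
Interpolation then reduces the exponent of $z$ modulo $|E_z|$, and Step~3 is a
single convolution in the abelian group
$\Z_5^N\times\Z_{3L}^k\times\Z_{5kL^2}$. Each input entry is placed on one group
element, and each output entry is read from one. So the bound
$\omega\le\log 5$ over $\mathbb{C}$ is reached by an algorithm of the kind
studied in the group-theoretic approach~\cite{CU03,CKSU05}. We do not know
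whether an identity as short as Lemma~\ref{lem:identity} can reach $9/4$.

\begin{thebibliography}{AvdBZ26}
\small

\bibitem[ADV+25]{ADV25}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025.

\bibitem[AvdBZ26]{AvdBZ26}
A.~Amanov, M.~van den Berg, and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

\bibitem[Beh46]{Beh46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem[Bek24]{Bek24}
A.~Beker. Improved bounds for skew corner-free sets. arXiv:2402.19169, 2024.

\bibitem[Bin80]{Bin80}
D.~Bini. Relations between exact and approximate bilinear algorithms.
Applications. \emph{Calcolo}, 17:87--97, 1980.

\bibitem[CKSU05]{CKSU05}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
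Group-theoretic algorithms for matrix multiplication. In \emph{FOCS}, 2005.

\bibitem[CU03]{CU03}
H.~Cohn and C.~Umans.
A group-theoretic approach to fast matrix multiplication. In \emph{FOCS}, 2003.

\bibitem[CW90]{CW90}
D.~Coppersmith and S.~Winograd.
Matrix multiplication via arithmetic progressions.
\emph{J. Symbolic Comput.}, 9:251--280, 1990.

\bibitem[DEK+26]{DEK26}
E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See,
R.~Zhou, J.~Alman, V.~Vassilevska Williams, and M.~Balog.
Improving the matrix multiplication exponent with modern optimization and
AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem[DLSW26]{DLSW26}
M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe, and M.~Walter.
Tensor value and the $9/4$ bound for matrix multiplication.
arXiv:2611.09716, 2026.

\bibitem[DWZ23]{DWZ23}
R.~Duan, H.~Wu, and R.~Zhou.
Faster matrix multiplication via asymmetric hashing.
In \emph{FOCS}, 2023. arXiv:2210.10173.

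\bibitem[Li26]{Li26}
B.~Li. Semidirect sums of tensors and the matrix multiplication exponent.
arXiv:2611.04175, 2026.

\bibitem[Ope26a]{Ope26a}
OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, \texttt{github.com/openai/math}, October 2026.
Statement numbers are as quoted in~\cite{Li26}.

\bibitem[Ope26b]{Ope26b}
OpenAI. Companion preprint proving $\omega<2.258$, 2026.
Cited here through the account in~\cite{Li26}.

\bibitem[Pas26]{Pas26}
R.~Pass. Matrix multiplication from polynomial packings: a constructive proof of
$\omega\le9/4$. arXiv:2610.28627, 2026.

\bibitem[Sch81]{Sch81}
A.~Sch\"onhage. Partial and total matrix multiplication.
\emph{SIAM J. Comput.}, 10:434--455, 1981.

\bibitem[Str69]{Str69}
V.~Strassen. Gaussian elimination is not optimal.
\emph{Numer. Math.}, 13:354--356, 1969.

\bibitem[Str87]{Str87}
V.~Strassen. Relative bilinear complexity and matrix multiplication.
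\emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem[VXXZ24]{VXXZ24}
V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
New bounds for matrix multiplication: from alpha to omega. In \emph{SODA}, 2024.

\end{thebibliography}

\end{document}
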